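# AUTOMATIC REGULARIZATION FROM ONE MEASUREMENT AND A TEST REGION UNDER UNKNOWN INDEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract** - Let $Ax=y$ be a linear ill-posed problem in Hilbert spaces. One measurement of $y$ is available. Its errors are independent in the singular basis, and their sizes are unknown. We are also given a test sample: an approximation of $Tx$ for a known contraction $T$, typically the solution on a small fixed region.

For Gaussian noise and $\|x\|\le1$, we compare a method's root mean square error with the sum of the error of the best spectral cut-off, the error of the test sample and a tolerance $\delta$. Let $\Pi(\delta)$ be the smallest ratio that any method can guarantee. We prove, with absolute constants, that
$$c\,\delta^{-1/(2d)}\le\Pi(\delta)\le C\,\delta^{-13/d},$$
where $d$ is the least number of singular vectors having a unit combination $f$ with $\|Tf\|<\delta^{1/d}$. A balancing rule attains the upper bound.

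For the downward continuation of satellite data this becomes a geometric criterion. An open test region that meets the equator gives $\Pi(\delta)\le\exp(C\sqrt{\ln\delta^{-1}})$, which is sharp up to the value of $C$ if the region stays away from one pole. A region at positive distance from the equator gives $\Pi(\delta)\asymp\delta^{-1}$, the order obtained by ignoring the data.

For a region of the first kind, a rule with no information on the noise also comes within a polylogarithmic factor of the best cut-off, up to the test error and with prescribed probability, for all independent symmetric errors. For isotropic Gaussian noise with an unknown bounded spectrum, every region of positive area gives a constant factor.

## 1. INTRODUCTION

Gravity missions observe the Earth's potential at orbit height, while it is needed at the surface. In the spherical model the two are related by
$$AY_l^k=e^{-hl}\,Y_l^k,\qquad |k|\le l, \tag{1}$$
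where the $Y_l^k$ are the real spherical harmonics and $e^h>1$ is the ratio of the radii. Inverting $A$ amplifies the noise exponentially, so the expansion has to be cut off. The best cut-off depends on the smoothness of the solution and on how the noise is spread over the coefficients. Usually neither is known.

Lepskij's principle [14] removes the need to know the smoothness. For white noise of known level, Li and Werner [15] obtain optimal adaptive rates with a refinement of it. The noise is the harder part, since for deterministic errors no rule converges without information about it [1].

Bauer [2], building on work with Pereverzev [3], proposed two sources of such information: a repeated measurement, or a small part of the domain on which the solution is accurately known. His theorem assumes that a good estimate of the noise behavior has already been obtained. The second proposal is supported in [2] by an experiment that uses one sixteenth of the Earth's surface.

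Repetition has since been analysed as the number of measurements tends to infinity [11, 12]. Without extra data, optimal rates are known on average over random solutions [4]. Gerhards [8] uses ground data to improve the reconstruction inside the surveyed region. In [9] direct measurements select the parameters, provided that they approximate the inner product of the reconstruction space. A small fixed region does not do this, because the solution may be smooth there and rough everywhere else. We know of no earlier result that bounds the global error by that of the best cut-off in this situation.

We determine when the second proposal works and what it costs. The misfit on the test region serves as the threshold in a balancing rule. This can fail only if the noise hides from the test. We show that the probability of hiding is controlled, uniformly over all variances, by how well a few singular vectors can hide together. A lower bound for all methods involves the same quantity (Theorem 2.5). Theorem 2.7 removes the Gaussian assumption under a condition on this quantity, and Theorem 2.8 gives conditions under which only a constant is lost.

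Section 3 treats (1). It turns out that the two proposals are not equivalent. For arbitrary unknown variances, any fixed number of repetitions loses a power of the tolerance in mean square, while an arbitrarily small open region on the equator loses less than every power.

## 2. PARAMETER SELECTION WITH A TEST SAMPLE

### 2.1. Preliminaries and Notation

Let $\mathcal X$ be a real Hilbert space with orthonormal basis $\{u_k\}_{k\ge1}$, and let $Au_k=s_kv_k$ with $s_k>0$ and orthonormal $v_k$. After division by $s_k$ the measured coefficients are $z_k=\langle x,u_k\rangle+\zeta_k$. The cut-off solutions are
$$x_n=\sum_{k\le n}z_ku_k=P_nx+\eta_n,\qquad \eta_n=\sum_{k\le n}\zeta_ku_k,\qquad x_0=0 .$$
Here $P_n$ projects onto the first $n$ basis vectors, and $P_I$ will project onto those with index in $I$. The parameter $n$ is chosen from a set $\mathcal N$ of nonnegative integers that contains $0$. The letters $c,C$ denote positive constants.

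**Definition 2.1 (Noise)**
*The $\zeta_k$ are independent random variables. The noise is symmetric if $\zeta_k$ and $-\zeta_k$ have the same law for all $k$. It is Gaussian if $\zeta_k\sim N(0,\sigma_k^2)$ with arbitrary $\sigma_k\ge0$.*

**Definition 2.2 (Test Sample)**
*Let $T$ be a known linear map from $\mathcal X$ to a Hilbert space, with $\|T\|\le1$. A test sample is a given element $g$ of that space. Its error is $\varepsilon=\|g-Tx\|$.*

The main example is $Tx=1_Dx$ for a region $D$. None of our rules uses $\varepsilon$.

**Definition 2.3 (Visibility)**
*For $d\ge1$ and $0<\delta<1$ put*
$$\gamma(d)=\inf\{\|Tf\|:\ \|f\|=1,\ f=P_If\text{ for some }I\text{ with }|I|=d\},$$
$$d_\delta=\min\{d:\ \gamma(d)<\delta^{1/d}\},\qquad\min\emptyset=\infty .$$

The number $\gamma(d)$ is a lower restricted isometry bound in the sense of [6]. It is nonincreasing in $d$.

### 2.2. Regularization with Visible Noise

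The misfit $r_n=\|Tx_n-g\|$ is computable. Minimizing it does not work: if $Tx=g=0$, then $n=0$ is a minimizer however large $x$ is. We use $r_n$ instead where the balancing principle would use the noise level.

Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(t)\ge t$. In the manner of Goldenshluger and Lepski [10], put
$$J(n)=\Phi(r_n)+\sup_{m\in\mathcal N,\ m\ge n}\big(\|x_m-x_n\|-\Phi(r_m)\big)_+ ,$$
$$n_*=\min\Big\{n\in\mathcal N:\ J(n)\le\inf_{\mathcal N}J+\omega\Big\}. \tag{2}$$
A slack $\omega>0$ ensures that $n_*$ exists when $\mathcal N$ is infinite. For finite $\mathcal N$ we may take $\omega=0$.

**Lemma 2.1**
*Let $\Delta=\sup_{m\in\mathcal N}\big(\|\eta_m\|-\Phi(\tfrac12\|T\eta_m\|)\big)_+$. For every realization of the noise and every $n\in\mathcal N$,*
$$\|x-x_{n_*}\|\le6\,\Phi(\|x-x_n\|+\varepsilon)+2\Delta+\omega .$$

**Proof**
Put $E=\Phi(\|x-x_n\|+\varepsilon)$, so that $\Phi(r_n)\le E$. For $m\ge n$ orthogonality gives $\|x-P_mx\|\le\|x-P_nx\|\le\|x-x_n\|$. Since
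$$T\eta_m=(Tx_m-g)+(g-Tx)+T(x-P_mx),$$
we have $\frac12\|T\eta_m\|\le\max\{r_m,\|x-x_n\|+\varepsilon\}$. Therefore
$$\|x_m-x_n\|\le\|x-P_nx\|+\|\eta_m\|\le\Phi(r_m)+2E+\Delta . \tag{3}$$
Hence $J(n_*)\le J(n)+\omega\le3E+\Delta+\omega$.

If $n_*\le n$, then $\|x_n-x_{n_*}\|\le J(n_*)+\Phi(r_n)\le4E+\Delta+\omega$. If $n_*>n$, then (3) and $\Phi(r_{n_*})\le J(n_*)$ give $\|x_n-x_{n_*}\|\le5E+2\Delta+\omega$. Add $\|x-x_n\|\le E$. q.e.d.

### 2.3. How Well Gaussian Noise Can Hide

It remains to control $\Delta$, which does not involve the solution. Define
$$H(t)=\sup_{s>0}\ \mathbb P\big\{\exists n:\ s<\|\eta_n\|\le2s,\ \|T\eta_n\|\le ts\big\}.$$
When estimating $H$ we may restrict $n$ to a finite range, because our bounds do not depend on the range. We need the following supporting facts, of which the first two are standard.

**Lemma 2.2**
*Let $G$ be a centered Gaussian vector whose covariance $\Gamma$ has finite rank, and let $\theta,q,\varrho,S>0$.*

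*(a) If $\operatorname{tr}\Gamma\le\theta^2$, $\|\Gamma\|\le\theta^2/q$ and $K\ge4$, then $\mathbb P\{\|G\|\ge K\theta\}\le K^{-q}$.*

*(b) If $\det(1+\lambda\Gamma)\ge(\lambda\theta^2/q)^q$ for all $\lambda>0$, then $\mathbb P\{\|G-b\|\le\varrho\}\le(\sqrt e\,\varrho/\theta)^q$ for every vector $b$.*

*(c) If $\mathbb P\{\|T\eta_{n_0}-b\|\le2\varrho\}\le p$ for every $b$, then*
$$\mathbb P\{\exists n\ge n_0:\ \|\eta_n\|\le S,\ \|T\eta_n\|\le\varrho\}\le(1+S^2/\varrho^2)\,p .$$

**Proof**
(a) For $\lambda=q/(4\theta^2)$ we have $\mathbb Ee^{\lambda\|G\|^2}=\det(1-2\lambda\Gamma)^{-1/2}\le e^{2\lambda\operatorname{tr}\Gamma}\le e^{q/2}$. Markov's inequality gives the bound $e^{q/2-qK^2/4}\le K^{-q}$.

(b) Use $\mathbb Ee^{-\lambda\|G-b\|^2/2}\le\det(1+\lambda\Gamma)^{-1/2}$ and Markov's inequality with $\lambda=q/\varrho^2$.

(c) Condition on the path $w_n=\eta_n-\eta_{n_0}$, $n\ge n_0$, which is independent of $\eta_{n_0}$. Only indices with $\|w_n\|\le S$ matter. Sort them by $\lfloor\|w_n\|^2/\varrho^2\rfloor$ into at most $1+S^2/\varrho^2$ classes. The increments are orthogonal, so each class has diameter at most $\varrho$. The event thus forces $\|T\eta_{n_0}+Tw\|\le2\varrho$ for the representative $w$ of some class. q.e.d.

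The next estimate is the central one. It makes no assumption on the variances.

**Lemma 2.3**
*Let the noise be Gaussian, $0<\gamma\le\gamma(d)$, $K\ge4$ and $t=\gamma^2/(14K^2)$. Then*
$$H(t)\le5\,t^{-2}K^{-d}.$$

**Proof**
Either the noise is close to a sum of $d$ terms, which cannot hide, or it has $d$ substantial degrees of freedom, which are unlikely to be small together.

Let $a_n$ be the $d$-th largest of $\sigma_1,\dots,\sigma_n$, with $a_n=0$ for $n<d$, and put
$$\tau_n^2=\sum_{k\le n}\min\{\sigma_k,a_n\}^2 .$$
Then $\tau_n$ is nondecreasing and $\tau_n^2\ge d\,a_n^2$. Fix $s$ and let $\theta=\gamma s/(4K)$.

*Part 1: ($\tau_n\le\theta$).* Let $n_1$ be the last such index. Let $I$ consist of the indices of the $d$ largest variances up to $n_1$, or of all indices up to $n_1$ if $n_1<d$. Put $W=\|(1-P_I)\eta_{n_1}\|$. For all $n\le n_1$,
$$\|T\eta_n\|\ge\gamma\|P_I\eta_n\|-W\ge\gamma\|\eta_n\|-2W. \tag{4}$$
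As $t\le\gamma/2$, the event defining $H(t)$ can occur at such an $n$ only if $W\ge\gamma s/4=K\theta$. The covariance of $(1-P_I)\eta_{n_1}$ has trace at most $\theta^2$ and norm at most $\theta^2/d$. By Lemma 2.2(a) the probability is at most $K^{-d}$.

*Part 2: ($\tau_n>\theta$).* Let $n_0$ be the first such index, if there is one, and put $\tau=\tau_{n_0}$. The numbers $d\min\{\sigma_k,a_{n_0}\}^2/\tau^2$, $k\le n_0$, lie in $[0,1]$ and sum to $d$. Such a vector is a convex combination of indicator vectors of $d$-element sets. So the covariance $\Sigma$ of $\eta_{n_0}$ dominates a convex combination of operators $(\tau^2/d)P_I$ with $|I|=d$.

Each $TP_IT^*$ has $d$ eigenvalues of size at least $\gamma^2$. Since $\ln\det$ is monotone and concave,
$$\det(1+\lambda T\Sigma T^*)\ge(1+\lambda\gamma^2\theta^2/d)^d .$$
Lemma 2.2(b) gives, for every $b$,
$$\mathbb P\{\|T\eta_{n_0}-b\|\le2ts\}\le\Big(\frac{2\sqrt e\,ts}{\gamma\theta}\Big)^d=\Big(\frac{8\sqrt e}{14K}\Big)^d\le K^{-d}.$$
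By Lemma 2.2(c), the indices $n\ge n_0$ contribute at most $(1+4t^{-2})K^{-d}$. Adding both parts proves the claim. q.e.d.

### 2.4. Regularization without Known Smoothness and Variances

Let $R=\inf_{n\in\mathcal N}(\mathbb E\|x-x_n\|^2)^{1/2}$ be the error of the cut-off chosen with all information. In this subsection $\mathcal N$ is infinite. A method is any measurable map from the data $((z_k),g)$ to an element $\hat x\in\mathcal X$. It need not be a cut-off.

**Definition 2.4 (Price)**
*For $0<\delta<1$ let*
$$\Pi(\delta)=\inf_{\text{methods}}\ \sup\ \frac{(\mathbb E\|x-\hat x\|^2)^{1/2}}{R+\varepsilon+\delta},$$
*where the supremum runs over all $\|x\|\le1$, all $g$ and all Gaussian noise.*

Here $\delta$ is a tolerance chosen by the user, and it places no restriction on the noise. The method $\hat x=0$ shows that $\Pi(\delta)\le\delta^{-1}$. For lower bounds we use a two-point argument of the kind introduced by Brown and Low [5].

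**Lemma 2.4**
*Let $n\in\mathcal N$, $I\subset\{1,\dots,n\}$, $|I|=d\ge1$ and $0<t\le1$. Suppose that some unit vector $f$ satisfies $\|Tf\|\le t$ and $\|f-P_If\|\le t/\sqrt n$. Then*
$$\Pi(\delta)\ge\frac19\min\Big\{\frac1{t+\delta},\ \frac{(t/e)^{d/2}}{\delta}\Big\}.$$
*If $Tf=0$, this remains true when only exact test samples are admitted.*

**Proof**
We compare two situations. In both, $g=0$ and $\sigma_k=t/\sqrt n$ for $k\notin I$.

- Under $\mathbb P_1$, $x=f$ and $\sigma_k=t/\sqrt d$ on $I$. Then $R\le\sqrt3\,t$ and $\varepsilon=\|Tf\|\le t$.
- Under $\mathbb P_0$, $x=0$ and $\sigma_k=1/\sqrt d$ on $I$. Then $R=\varepsilon=0$.

For the densities $p_1$ of $N(\mu,a^2)$ and $p_0$ of $N(0,b^2)$ with $0<a\le b$,
$$\int\frac{p_1^2}{p_0}=\frac{b^2}{a\sqrt{2b^2-a^2}}\exp\frac{\mu^2}{2b^2-a^2}\le\frac ba\,e^{\mu^2/b^2}.$$
Taking the product over all coordinates gives $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e\,(e/t)^d$.

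Let $F=\{\|\hat x\|\ge\frac12\}$. If $\mathbb P_1(F)<\frac12$, then $\mathbb E_1\|f-\hat x\|^2\ge\frac18$, which gives the first term. Otherwise the Cauchy–Schwarz inequality yields $\mathbb P_0(F)\ge(t/e)^d/(4e)$. Then $\mathbb E_0\|\hat x\|^2\ge(t/e)^d/(16e)$, which gives the second. q.e.d.

**Theorem 2.5**
*There are absolute constants $c,C$ such that for every $A$ and $T$ as above and every $0<\delta<1$,*
$$c\,\delta^{-1/(2d_\delta)}\le\Pi(\delta)\le C\,\delta^{-13/d_\delta}.$$
*In particular, $\Pi(\delta)=\delta^{-o(1)}$ as $\delta\to0$ if and only if $\gamma(d)>0$ for every $d$.*

**Proof**
*Part 1: (upper bound).* For $d_\delta\le13$ the bound $\Pi(\delta)\le\delta^{-1}$ suffices. Otherwise take an integer $d$ with $13\le d<d_\delta$. Lemma 2.3 applies with
$$\gamma=\delta^{1/d},\qquad K=4\delta^{-5/d},\qquad t=\delta^{12/d}/224,$$
and gives $H(t)\le C\delta^{5-24/d}\le C\delta^2$.

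Put $\kappa=4/t$. Apply (2) with $\Phi(r)=\kappa r$ and $\omega=\delta$ to the set $\mathcal N'=\{n\in\mathcal N:\|x_n\|\le2\}$. Let $\hat x$ be the projection of $x_{n_*}$ onto the unit ball. For every $n\in\mathcal N$,
$$\|x-\hat x\|\le6\kappa(\|x-x_n\|+\varepsilon)+2\Delta+\delta,$$
with $\Delta$ taken over $\mathcal N'$. For $n\in\mathcal N'$ this follows from Lemma 2.1. For other $n$ it holds because $\|x-x_n\|>1$ and $\|x-\hat x\|\le2$.

On $\mathcal N'$ we have $\|\eta_n\|\le3$. An index with $2^j<\|\eta_n\|\le2^{j+1}$ contributes to $\Delta$ only if $\|T\eta_n\|\le t2^j$. Hence
$$\mathbb E\Delta^2\le\sum_{j\le1}4^{j+1}H(t)\le C\delta^2 .$$
It follows that $\Pi(\delta)\le C\delta^{-12/d}$. Take $d=d_\delta-1$, for which $12/d\le13/d_\delta$. If $d_\delta=\infty$, let $d\to\infty$.

*Part 2: (lower bound).* We always have $\Pi(\delta)\ge\frac13$. Indeed, for $x=\pm u_1$ and $g=0$ we have $R,\varepsilon\le1$, and the two signs become indistinguishable as $\sigma_1\to\infty$. This settles the case $e\delta^{1/d_\delta}>1$.

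Otherwise put $d=d_\delta$ and $t=e\delta^{1/d}$. By definition there is a unit vector $f=P_If$ with $|I|=d$ and $\|Tf\|\le t$. Lemma 2.4 gives $\Pi(\delta)\ge c\min\{\delta^{-1/d},\delta^{-1/2}\}\ge c\,\delta^{-1/(2d)}$.

Finally, $d_\delta\to\infty$ as $\delta\to0$ exactly when all $\gamma(d)$ are positive. q.e.d.

**Remark**
Suppose that the test sample is replaced by $m$ independent measurements. Run the proof of Lemma 2.4 with $T=0$, $f=u_1$ and $d=1$. The second moment of the likelihood ratio is now at most $(e^2/t)^m$. The choice $t=\delta^{2/(m+2)}$ shows that the price is at least $c_m\delta^{-2/(m+2)}$. So no fixed number of repetitions matches a test with $\gamma(d)>0$ for all $d$.

### 2.5. Regularization without Known Noise Distribution

For bounds in probability we need neither a tolerance nor a bound on $\|x\|$, and the noise need not have any moments. We work under the following condition, which is verified for (1) in Section 3.

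**Assumption 2.1**
*There is $B\ge1$ such that $\gamma(d)\ge e^{-Bd}$ for all $d$.*

The next lemma is related in spirit to the work of Nazarov, Nishry and Sodin [17], who show that Fourier series with random signs cannot be very small on large sets.

**Lemma 2.6**
*Under Assumption 2.1 there are $c,t_0>0$, depending only on $B$, such that for $0<t\le t_0$*
$$H(t)\le e^{-c\ln^2(1/t)}\ \text{ for Gaussian noise},\qquad H(t)\le t^c\ \text{ for symmetric noise}.$$

**Proof**
Put $d=\lfloor\ln(1/t)/(4B)\rfloor$ and $\gamma=t^{1/4}\le\gamma(d)$. The Gaussian case is Lemma 2.3 with $K=t^{-1/4}/\sqrt{14}$.

In the symmetric case condition on all $|\zeta_k|$, so that only independent uniform signs remain. Write $\gamma_1=e^{-B}\le\gamma(1)$. Now let $\tau_n$ be the norm of $\eta_n$ after deleting its $d$ coefficients of largest modulus. This sequence is nonrandom and nondecreasing.

Fix $s$ and consider the indices with $s<\|\eta_n\|\le2s$. If $\tau_n\le\gamma s/4$, then $\|T\eta_n\|\ge\gamma s/2>ts$, as in (4). The other indices fall into at most $Cd$ groups of the form $\tau<\tau_n\le2\tau$ with $\tau\ge\gamma s/4$.

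Fix a group, with first index $n_0$ and last index $n_1$, and put $\varrho=\gamma_1^2\tau/(64\sqrt d)$. We claim that for every $b$
$$\mathbb P\{\|T\eta_{n_0}-b\|\le\varrho\}\le2^{-\gamma_1^2d/2}. \tag{5}$$
Let $I$ index the $d$ largest coefficients of $\eta_{n_0}$, and let $a$ be the smallest modulus among them.

*Case 1: ($32a\sqrt d\le\gamma_1\tau$).* Fix the signs in $I$. Then $F=\|T\eta_{n_0}-b\|$ is a convex $a$-Lipschitz function of the other signs, and $\mathbb EF^2\ge\gamma_1^2\tau^2$. For a median $M$ of $F$, Talagrand's inequality [13, Corollary 4.10] states that
$$\mathbb P\{|F-M|\ge u\}\le4e^{-u^2/(16a^2)}.$$
Thus $\mathbb E(F-M)^2\le64a^2$, and so $M\ge\gamma_1\tau-8a\ge\frac34\gamma_1\tau$. Taking $u=\gamma_1\tau/2$ bounds the probability in (5) by $4e^{-16d}$, which suffices.

*Case 2: ($32a\sqrt d>\gamma_1\tau$).* Here $2\varrho<\gamma_1a$. Since $\|T\|\le1$, every finite-dimensional subspace $V$ satisfies
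$$\sum_{k\in I}\operatorname{dist}(Tu_k,V)^2\ge\gamma_1^2d-\dim V.$$
We can therefore select $\lceil\gamma_1^2d/2\rceil$ indices in $I$ successively, so that each $Tu_k$ has distance at least $\gamma_1/\sqrt2$ from the span of those selected before it.

Fix all other signs. Two different sign patterns on the selected indices give values of $T\eta_{n_0}$ at distance at least $\sqrt2\gamma_1a>2\varrho$, as one sees from the last selected index at which they differ. At most one pattern falls into the ball, which proves (5).

Next we cover the path $\eta_n-\eta_{n_0}$, $n_0\le n\le n_1$. Apart from at most $d$ jumps, its orthogonal increments have squared norms summing to at most $4\tau^2$. It therefore splits into at most $1+d+16\tau^2/\varrho^2\le Cd$ pieces of diameter at most $\varrho/2$. As in Lemma 2.2(c), the probability that $\|T\eta_n\|\le\varrho/2$ somewhere in the group is at most $Cd\,2^{-\gamma_1^2d/2}$.

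For small $t$ we have $\varrho/2\ge\gamma_1^2t^{1/4}s/(512\sqrt d)\ge ts$. Summing over the groups gives $H(t)\le Cd^2\,2^{-\gamma_1^2d/2}\le t^c$. q.e.d.

**Theorem 2.7**
*Let Assumption 2.1 hold, let $\mathcal N$ be finite and let $0<\alpha<1$. Put $p=\frac12$ for Gaussian noise and $p=1$ for symmetric noise. Use (2) with $\omega=0$ and*
$$\Phi(r)=r\exp\big(C\,\ell(r)^p\big),\qquad\ell(r)=\ln\frac{C+|\ln r|}{\alpha},\qquad\Phi(0)=0,$$
*where $C\ge3$ is a sufficiently large constant depending only on $B$. Then, with probability at least $1-\alpha$,*
$$\|x-x_{n_*}\|\le6\,\Phi\Big(\min_{n\in\mathcal N}\|x-x_n\|+\varepsilon\Big).$$

**Proof**
As a function of $\ln r$, the exponent $C\ell(r)^p$ is $1$-Lipschitz. Hence $\Phi$ is nondecreasing. By Lemma 2.1 it suffices to show that $\Delta=0$ with probability at least $1-\alpha$.

For $j\in\mathbb Z$ put $\ell_j=\ln((3+|j|)/\alpha)$ and $t_j=\exp(-C_1\ell_j^p)$. If $C_1=C_1(B)$ is large, Lemma 2.6 gives $H(t_j)\le e^{-2\ell_j}$, and these numbers sum to less than $\alpha$. Outside an event of probability at most $\alpha$ we thus have, for all $n$ and $j$,
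$$2^j<\|\eta_n\|\le2^{j+1}\quad\Longrightarrow\quad\tfrac12\|T\eta_n\|>w_j:=t_j2^{j-1}.$$

It remains to check that $\Phi(w_j)\ge2^{j+1}$. From $|j|\ln2\le|\ln w_j|+\ln2+C_1\ell_j$ we obtain
$$3+|j|\le C_2\big(1+|\ln w_j|+\ln\alpha^{-1}\big)\le C_2(1+|\ln w_j|)/\alpha .$$
For $C\ge C_2$ this gives $\ell_j\le2\ell(w_j)$. If also $C\ge2+2C_1$, then $C\ell(w_j)^p\ge\ln(4/t_j)$, which is the required inequality. q.e.d.

**Remark**
The comparison is with the best parameter for the data actually measured, and the size of $\mathcal N$ does not enter.

Consider the polynomial setting of [2], where $\|x-P_nx\|\le n^{-\mu}$ and $\mathbb E\|\eta_n\|^2\le\delta^2n^{2a}$. Suppose that $\mathcal N$ contains an index of order $\delta^{-1/(\mu+a)}$ and that $\varepsilon=O(\delta^{\mu/(\mu+a)})$. For fixed $\alpha$ and Gaussian noise, Theorem 2.7 and Markov's inequality give the error
$$O\Big(\delta^{\mu/(\mu+a)}\exp\big(C\sqrt{\ln\ln\delta^{-1}}\big)\Big)$$
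with probability at least $1-2\alpha$. The extra factor grows more slowly than any power of $\ln\delta^{-1}$, and the rule uses none of $\delta,\mu,a$.

### 2.6. Regularization with a Constant Factor

The lower bound in Theorem 2.5 uses noise concentrated on few coefficients. If the noise is spread out, the test only has to see a fixed share of its variance.

**Theorem 2.8**
*Let the noise be Gaussian and $\mathcal N$ finite. Put $V_n=\sum_{k\le n}\sigma_k^2$ and $q_n=V_n/\max_{k\le n}\sigma_k^2$. Suppose that for some $\beta,L,\delta>0$ and all $n\in\mathcal N$ with $V_n>0$,*
$$\mathbb E\|T\eta_n\|^2\ge\beta V_n,\qquad V_n\le\delta^2e^{Lq_n}. \tag{6}$$
*There are $\kappa,C$, depending only on $\beta$ and $L$, such that (2) with $\Phi(r)=\kappa r$ and $\omega=0$ satisfies, for every $x\in\mathcal X$,*
$$\big(\mathbb E\|x-x_{n_*}\|^2\big)^{1/2}\le6\kappa(R+\varepsilon)+C\delta .$$

**Proof**
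We may assume $\beta\le1$. Take $K=\max\{4,e^{4L}\}$ and $\kappa=4eK\beta^{-1/2}e^{4L/\beta}$. By Lemma 2.1 we have to show that $\mathbb E\Delta^2\le C\delta^2$. Since $\|\eta_n\|$ is nondecreasing, the indices with $V_n\le e\delta^2$ contribute at most $e\delta^2$.

For $j\ge1$ put $V=e^j\delta^2$ and consider the group of $n\in\mathcal N$ with $V<V_n\le eV$. Let $n_0$ and $n_1$ be its first and last index. On this group $q_n\ge j/L$. With $S=K\sqrt{eV}$, Lemma 2.2(a) gives
$$\mathbb P\{\|\eta_{n_1}\|\ge S\}\le K^{-j/L}\le e^{-4j}.$$

The covariance $\Gamma$ of $T\eta_{n_0}$ has trace at least $\beta V_{n_0}$ and norm at most $M=LV_{n_0}/j$. By concavity of the logarithm, $\det(1+\lambda\Gamma)\ge(1+\lambda M)^{\beta j/L}$. For $\varrho=2S/\kappa$, Lemma 2.2(b) now yields
$$\sup_b\mathbb P\{\|T\eta_{n_0}-b\|\le2\varrho\}\le\Big(\frac{2\sqrt e\,\varrho}{\sqrt{\beta V}}\Big)^{\beta j/L}=e^{-4j}.$$

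An index with $\|\eta_n\|\le S$ contributes to $\Delta$ only if $\|T\eta_n\|\le\varrho$. By Lemma 2.2(c), the group contributes with probability at most $(2+\kappa^2/4)e^{-4j}$. Since $\mathbb E\|\eta_{n_1}\|^4\le3(eV)^2$, the Cauchy–Schwarz inequality bounds its share of $\mathbb E\Delta^2$ by $C\delta^2e^{-j}$. Sum over $j$. q.e.d.

## 3. DOWNWARD CONTINUATION

Let $\mathcal X=L^2(\Omega)$ on the unit sphere $\Omega$, with colatitude $\vartheta$ and longitude $\varphi$. The basis consists of the $Y_l^k$, ordered by degree. We cut after complete degrees, so $\mathcal N=\{0,1,4,9,\dots\}$, truncated at an arbitrary point when a finite set is required. The test is $Tx=1_Dx$ for a region $D\subset\Omega$.

### 3.1. Sparse Sums of Spherical Harmonics

We use the Turán–Nazarov inequality [16]. It states that if $P(t)=\sum c_je^{im_jt}$ has $d$ terms with distinct integers $m_j$, and $E\subset[-\pi,\pi]$ has positive measure, then
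$$\sum|c_j|\le(C/|E|)^{d-1}\sup_E|P|.$$
Apply it to the subset of $E$ on which $|P|^2$ is at most twice its mean over $E$. That subset has measure at least $|E|/2$, so
$$\sum|c_j|^2\le C_E^{\,d}\int_E|P|^2 . \tag{7}$$
This already gives Assumption 2.1 for the trigonometric basis on the circle and any test set of positive measure. On the sphere the position of the set matters.

**Lemma 3.1**
*If $D$ is open and meets the equator, then Assumption 2.1 holds.*

**Proof**
Choose $\varphi_0$ and a small $a>0$ such that the $a$-neighborhood of
$$D'=\{|\vartheta-\tfrac\pi2|<a,\ |\varphi-\varphi_0|<a\}$$
lies in $D$. Let $f$ be a combination of $d$ basis functions, with degree components $f_l$.

*Part 1: (separating degrees).* The function $U(t)=\sum_l\cos((l+\frac12)t)f_l$ solves $U_{tt}=(\Delta_\Omega-\frac14)U$ with $U(0)=f$ and $U_t(0)=0$, where $\Delta_\Omega$ is the Beltrami operator. By finite speed of propagation, $U(t)$ on $D'$ depends only on $1_Df$ when $|t|<a$. The map $f\mapsto U(t)$ is a contraction, so $\|U(t)\|_{L^2(D')}\le\|Tf\|$ for these $t$.

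At each point of the sphere, $t\mapsto U(2t)$ is a trigonometric polynomial with at most $2d$ terms. Apply (7) and integrate over $D'$ to obtain
$$\sum_l\|f_l\|^2_{L^2(D')}\le C^d\|Tf\|^2 .$$

*Part 2: (separating orders).* On each circle of latitude, $f_l$ is a trigonometric polynomial in $\varphi$ with at most $2d$ terms. For the belt $Z=\{|\vartheta-\frac\pi2|<a\}$, (7) gives
$$\|f_l\|^2_{L^2(Z)}\le C^d\|f_l\|^2_{L^2(D')}.$$
The $Y_l^k$ of one degree are orthogonal on $Z$. It therefore remains to show that $\inf_{l,k}\|Y_l^k\|_{L^2(Z)}>0$.

*Part 3: (single harmonics).* Each of these norms is positive. It thus suffices to consider sequences with $l\to\infty$ and $|k|/l\to\nu\in[0,1]$. Recall the recurrence
$$\cos\vartheta\;Y_l^k=b_{l+1,k}Y_{l+1}^k+b_{l,k}Y_{l-1}^k,\qquad b_{l,k}^2=\frac{(l^2-k^2)_+}{4l^2-1}.$$
For every fixed $j$ we have $b_{l+j,k}\to\frac12\sqrt{1-\nu^2}$.

Iterating the recurrence shows that each moment of $\cos\vartheta$ under the probability density $(Y_l^k)^2$ converges to the corresponding moment of $\sqrt{1-\nu^2}\cos\psi$, with $\psi$ uniform on $[0,2\pi]$. All these laws live on $[-1,1]$, so they converge weakly. Hence
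$$\liminf\|Y_l^k\|^2_{L^2(Z)}\ge\mathbb P\{|\cos\psi|<\sin a\}=2a/\pi .$$
q.e.d.

### 3.2. Position of the Test Region

**Theorem 3.2**
*For all sufficiently small $\delta$ the following holds, with constants depending on $D$.*

*(a) If $D$ is open and meets the equator, then $\Pi(\delta)\le\exp(C\sqrt{\ln\delta^{-1}})$, and Theorem 2.7 applies.*

*(b) If the closure of $D$ omits a pole, then $\Pi(\delta)\ge\exp(c\sqrt{\ln\delta^{-1}})$.*

*(c) If the closure of $D$ does not meet the equator, then $\Pi(\delta)\ge c\,\delta^{-1}$.*

*Both lower bounds hold even when only exact test samples are admitted.*

**Proof**
(a) Lemma 3.1 gives $d_\delta\ge\sqrt{B^{-1}\ln\delta^{-1}}$. Insert this in Theorem 2.5.

(b) Suppose that the north pole is omitted. The function $((1+\cos\vartheta)/2)^{d-1}$ is a combination of $Y_0^0,\dots,Y_{d-1}^0$. It has squared norm $4\pi/(2d-1)$ and is exponentially small on $D$.

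Set it to zero on $D$ and normalize it to obtain $f$. Then $Tf=0$, and for some $c_0>0$ and all large $d$ the hypotheses of Lemma 2.4 hold with $n=d^2$ and $t=e^{-c_0d}$. Choose $d=\lfloor c_1\sqrt{\ln\delta^{-1}}\rfloor$, with $c_1$ so small that $(t/e)^d\ge\delta$. The lemma gives $\Pi(\delta)\ge\frac1{18}\min\{e^{c_0d},\delta^{-1/2}\}$.

(c) Let $u=Y_l^l$, which is a multiple of $\sin^l\vartheta\cos l\varphi$, and let $n=(l+1)^2$. Then $\|Tu\|$ decays exponentially in $l$. Take $g=0$ and all $\sigma_k=1/n$.

For $\frac12\le\theta\le1$ let $\mathbb P_\theta$ be the law of the data for the solution $\theta(u-Tu)$. For these problems $\varepsilon=0$ and $R^2\le\|Tu\|^2+1/n\to0$. For real $\theta$ let $\mathbb Q_\theta$ be the law of the coefficients for the solution $\theta u$. The total variation distance between $\mathbb P_\theta$ and $\mathbb Q_\theta$ is at most $n\|Tu\|\to0$.

The mixture $\mathbb Q$ of the $\mathbb Q_\theta$ over $\theta\sim N(0,1)$ is the law for the solution $0$, with the variance of the coefficient of $u$ increased by one. For that problem $R=\varepsilon=0$.

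Let $l$ be large and $F=\{\|\hat x\|\ge\frac14\}$. If $\mathbb P_\theta(F)<\frac34$ for some $\theta\in[\frac12,1]$, then the mean square error under $\mathbb P_\theta$ is at least an absolute constant. Otherwise $\mathbb Q_\theta(F)\ge\frac12$ for all these $\theta$. Then $\mathbb Q(F)\ge c$, and the mean square error under $\mathbb Q$ is at least $c/16$. Letting $l\to\infty$ gives the claim. q.e.d.

The obstruction in (c) needs variances that depend on the order $k$. It disappears for isotropic noise.

**Corollary 3.3**
*Let $D$ be any measurable set of positive area, and let $\mathcal N$ be finite. Suppose that the measured coefficients of $Ax$ have independent centered Gaussian errors whose standard deviations depend only on the degree and are at most $\delta$. Then (2) with $\Phi(r)=\kappa r$ and $\omega=0$ satisfies, for every $x\in L^2(\Omega)$,*
$$\big(\mathbb E\|x-x_{n_*}\|^2\big)^{1/2}\le C(R+\varepsilon+\delta).$$
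*The constants $\kappa$ and $C$ depend only on $h$ and the area of $D$. The rule uses neither $\delta$ nor the noise spectrum.*

**Proof**
By the addition theorem [7], the pointwise variance of $\eta_n$ is constant on the sphere. The first condition in (6) therefore holds with $\beta=|D|/(4\pi)$.

Let the largest of $\sigma_1,\dots,\sigma_n$ occur at degree $l$. It is at most $\delta e^{hl}$, and it occurs at least $2l+1$ times, so $q_n\ge2l+1$. Thus
$$V_n\le q_n\delta^2e^{2hl}\le(\delta^2/h)\,e^{2hq_n}.$$
Apply Theorem 2.8 with $L=2h$ and with $\delta/\sqrt h$ in place of $\delta$. q.e.d.

## 4. DISCUSSION AND OUTLOOK

Corollary 3.3 proves the proposal of [2] for isotropic Gaussian noise, for the exponentially ill-posed problem itself and without a logarithmic loss. Any sixteenth of the Earth's surface will do.

When each coefficient has its own unknown variance, the position of the region matters more than its area. A small cap on the equator suffices, whereas knowing the solution everywhere outside a thin equatorial belt does not. The equator here is that of the coordinate system in which the errors are independent. In this generality no power of $\ln\delta^{-1}$ bounds the price for a small cap, by Theorem 3.2(b).

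Several questions remain. Theorem 2.5 leaves a gap between the numerical exponents $\frac12$ and $13$. Theorem 3.2 does not settle regions that touch the equator only with their boundary. We have not shown that the factors in Theorem 2.7 are optimal. The constants in our thresholds come from the proofs and are likely to be too large for computation, and no numerical experiments are reported here. Finally, real orbit errors are correlated between coefficients, and it would be valuable to know which correlations a test region can tolerate.
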